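# SMALL-NOISE ANALYSIS OF FULLY ACTUATED FOKKER–PLANCK ENSEMBLE CONTROL PROBLEMS WITH AVERAGED ATTENTION COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fokker–Planck ensemble control problems are considered in which Brockett's attention cost, the squared space-time gradient of the feedback, is averaged over the ensemble. Their Γ-limit for vanishing noise is determined on the torus of dimension at least two, for smooth fully actuated dynamics, a compact convex control set, arbitrary continuous costs and a positive continuous initial density. The limit is an explicit linear program for measures on paths. Each path pays for the variation of its control and of its volume, and the paths interact only through the constraint that their volumes fit into the state space. The same program is the exact relaxation of the noiseless problem, and it has no duality gap. When the drift equals the control, optimal densities cannot stay uniformly positive as the noise vanishes, unless the limit ensemble moves in one fixed direction.

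**Mathematics Subject Classification.** 35Q84, 35Q93, 49J20, 49J45, 49N15.

*Keywords and phrases:* Ensemble optimal control, Fokker–Planck equation, minimum attention, Γ-convergence, generalized flows.

## 1. Introduction

The subject of this paper is the trade-off between the performance of a feedback law and the effort needed to implement it, for an ensemble of trajectories with weak noise. R.W. Brockett [7–9] called this effort attention and measured it by the derivatives of the feedback with respect to time and state. He proposed to evaluate the performance on the probability density function (PDF) of the whole ensemble. Since the attention term couples neighbouring trajectories, dynamic programming in the state space does not apply. One faces instead a nonconvex problem governed by a Liouville or Fokker–Planck (FP) equation.

Existence and optimality conditions have been studied for the Liouville equation with controls that are affine in the state [4], and for FP models of collective motion [20]. Second-order conditions were given by Aronna and Tröltzsch [2] for time-dependent controls, and by Körner and Borzì [15] for space-time dependent controls. More recent work treats linear Gauss–Markov models [21], and an unweighted attention cost with uniformly positive diffusion [16], where the vanishing-noise limit is left for future study. Our starting point is Section 8 of [15]. There the attention is averaged over the ensemble, and local optimality is analysed under the assumption that the PDF has a positive lower bound. We ask what the globally optimal cost and the optimal ensembles are when the noise is small.

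We consider the drift-diffusion model
$$\mathrm dX_t=B[u](t,X_t)\,\mathrm dt+\sqrt\varepsilon\,\sigma(t,X_t)\,\mathrm dW_t,\qquad B[u]=Mu+c, \tag{1.1}$$
on the torus $\Omega$ of dimension $n\geqslant2$. The model is fully actuated, that is, $M(t,x)$ is an invertible matrix. With $a=\frac12\sigma\sigma^\top$, the PDF solves
$$\partial_tp+\operatorname{div}(B[u]\,p)=\varepsilon\sum_{i,j=1}^n\partial^2_{x_ix_j}(a_{ij}p),\qquad p(0)=p_0. \tag{1.2}$$
The cost, which includes the functional (8.1) of [15] with continuous data, is
$$J_\varepsilon(u)=\int_{\Omega_T}\Big(\mathcal R(t,x,u)+\frac\gamma2|\mathrm Du|^2\Big)p\,\mathrm dt\,\mathrm dx+\int_\Omega\mathcal T\,p(T)\,\mathrm dx,\qquad|\mathrm Du|^2=|\partial_tu|^2+|\nabla u|^2. \tag{1.3}$$

Our main result, Theorem 7.1, identifies the Γ-limit of (1.3) for every $\gamma>0$, under the assumptions listed below. In particular,
$$\lim_{\varepsilon\to0}\ \inf_uJ_\varepsilon(u)=\inf_{u\text{ smooth}}J_0(u)=\min_{\pi\in\Pi}\mathcal J(\pi). \tag{1.4}$$
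Here $\pi$ is a probability measure on pairs $(X,s)$, where $X$ is a trajectory and $e^s$ is the relative volume that it carries. The set $\Pi$ is defined by the linear constraint that these volumes fit into $\Omega$ locally and at all times. The functional $\mathcal J$ is linear and explicit.

Thus the limit problem is convex. By duality it splits into one open-loop problem for each initial state, and these are coupled only by a price for volume. The reason is that nearly empty cracks, which the averaged cost does not see, allow the ensemble to break into independent pieces. Accordingly, the positivity assumed in [15] is in general not uniform in $\varepsilon$, even for optimal controls.

Measures on paths were introduced in ideal hydrodynamics by Brenier [5]. Gallouët, Natale and Vialard [12] added the Jacobian as an independent variable in their relaxation of the $H(\operatorname{div})$ geodesic problem. Shnirelman [22] approximated generalized incompressible flows, with their kinetic energy, by smooth flows for $n\geqslant3$; see also [1]. Related layer and droplet structures appear in [6, 17]. These works concern actions without accelerations. The main difficulty here is that $\partial_tu$ is penalized. Interpenetrating streams must therefore be realized by a single feedback, with accurate accelerations and at the optimal cost for $\nabla u$, starting from a state that has no free volume.

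Section 2 defines the limit problem, and Section 3 proves the lower bound. The upper bound takes three steps. We make the initial velocity single-valued in Section 4, merge all streams into one flow in Section 5, and construct the feedback in Section 6. Section 7 contains the main theorem and the dual problem. Section 8 discusses the positivity of optimal PDFs, and Section 9 concludes.

### Notation and general assumptions

Let $n\geqslant2$, $\mathbb T=\mathbb R/\mathbb Z$, $\Omega=\mathbb T^n$ and $\Omega_T=\,]0,T[\,\times\Omega$. Smooth means $C^\infty$ up to $t=0$ and $t=T$. Throughout, we assume the following.

- $M$, $\sigma$ and $c$ are smooth, and $M(t,x),\sigma(t,x)\in\mathbb R^{n\times n}$ are invertible.
- $K\subset\mathbb R^n$ is compact and convex with non-empty interior, and $\gamma>0$.
- $\mathcal R$ is continuous on $[0,T]\times\Omega\times K$, $\mathcal T$ is continuous, and $p_0$ is a continuous, strictly positive PDF.

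We set $U_{\rm ad}=\{u\in H^1(\Omega_T)^n:u\in K\text{ a.e.}\}$ and denote its smooth elements by $U_{\rm ad}^\infty$. For $\varepsilon=0$ only smooth controls are admitted. For $\varepsilon>0$ and $u\in U_{\rm ad}$, equation (1.1) has a weak solution that is unique in law. By Aronson's estimates [3], its PDF lies between two positive constants that depend on $\varepsilon$ but not on $u$. The law of the process on $C([0,T];\Omega)$ is denoted by $\mathbb P^\varepsilon_u$.

We write $B(t,x,u)=M(t,x)u+c(t,x)$, and $\nabla_xB$, $\operatorname{div}_xB$ for its derivatives at frozen $u$. Matrices carry the Frobenius norm, $(\nabla u)_{ij}=\partial_{x_j}u_i$, and $y\otimes v=yv^\top$.

An *isotopy* is a smooth family of diffeomorphisms $Z_t$ of $\Omega$ with $Z_0=\mathrm{id}$. A smooth family of local diffeomorphisms starting at the identity is an isotopy, because its members are coverings of degree one. Finally, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function with $\chi=0$ on $]-\infty,1]$ and $\chi=1$ on $[2,\infty[$.

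## 2. Generalized ensemble flows

In this section, we define the limit problem and provide two tools for restoring its constraint.

Let $X$ be the flow of $B[u]$ for a smooth $u$. Along a trajectory, put $U_t=u(t,X_t)$, $A=\nabla u(t,X_t)$ and $s_t=\log\det\nabla X_t$. Then $\partial_tu=\dot U-A\dot X$ and $\dot s=\operatorname{tr}(MA)+\operatorname{div}_xB$. This suggests to define, with $v=B(t,x,u)$,
$$\Lambda(t,x,u;w,r):=\min\big\{|w-Av|^2+|A|^2:\ \operatorname{tr}(MA)+\operatorname{div}_xB=r\big\}. \tag{2.1}$$
This is a least-norm problem for the surjective linear map $(y,A)\mapsto(y+Av,\operatorname{tr}(MA))$. Its minimizer depends smoothly on the data, and inverting the Gram matrix gives
$$\Lambda=\frac{|w|^2}{1+|v|^2}+\Big(|M|^2-\frac{|M^\top v|^2}{1+|v|^2}\Big)^{-1}\Big(r-\operatorname{div}_xB-\frac{v\cdot Mw}{1+|v|^2}\Big)^2. \tag{2.2}$$

Let $\mathcal E$ be the space of paths $(X,s)\in H^2(0,T;\Omega)\times H^1(0,T)$ with $s_0=0$. We metrize it through $(X_0,\dot X,s)\in\Omega\times H^1(0,T)^{n+1}$. The *control* $U$ of a path is defined by $\dot X_t=B(t,X_t,U_t)$. Let $\mathcal H\subset\mathcal E$ be the closed set of paths with $U_t\in K$ for all $t$. A path is *interior* if $U_t\in\operatorname{int}K$ for all $t$. On $\mathcal H$ we define
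$$\mathcal A(X,s):=p_0(X_0)\Big[\int_0^T\Big(\mathcal R(t,X,U)+\frac\gamma2\Lambda(t,X,U;\dot U,\dot s)\Big)\mathrm dt+\mathcal T(X_T)\Big].$$
The function $\Lambda$ is a uniformly positive definite quadratic form in $(w,r-\operatorname{div}_xB)$. Hence $\mathcal A$ is continuous and
$$C^{-1}\big(\|\ddot X\|_2^2+\|\dot s\|_2^2\big)-C\leqslant\mathcal A(X,s)\leqslant C\big(1+\|\ddot X\|_2^2+\|\dot s\|_2^2\big). \tag{2.3}$$

The *volume fraction* $\Theta_\pi(t)$ of a finite measure $\pi$ on $\mathcal E$ is the measure on $\Omega$ given by
$$\int_\Omega\varphi\,\mathrm d\Theta_\pi(t)=\int e^{s_t}\varphi(X_t)\,\mathrm d\pi.$$
An upper bound for $\Theta_\pi(t)$ means that this measure has a density satisfying the bound.

**Definition 2.1.** A *generalized ensemble flow* is a probability measure $\pi$ on $\mathcal H$ with finite second moment such that
$$\Theta_\pi(t)\leqslant1\qquad\text{for all }t\in[0,T]. \tag{2.4}$$
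The set of these measures is $\Pi$. We put $\mathcal J(\pi):=\int\mathcal A\,\mathrm d\pi$, and we denote by $\mathbb P_\pi$ the law of $X$ under $p_0(X_0)\,\pi$.

At $t=0$, condition (2.4) says that $X_0$ is uniformly distributed. The set $\Pi$ is convex and contains the law of $(X,\log\det\nabla X)$ for the flow of every $u\in U^\infty_{\rm ad}$.

Convergence of probability measures on $\mathcal E$ refers to the quadratic Wasserstein distance unless stated otherwise. By (2.3), $\mathcal J$ is continuous. The map $\pi\mapsto\mathbb P_\pi$ is continuous into the weak topology. Moreover, if $\pi_j\to\pi$, if $s$ is uniformly bounded above, and if $f$ is smooth, then
$$\int e^{s_t}f(t,x,X_t)\,\mathrm d\pi_j\to\int e^{s_t}f(t,x,X_t)\,\mathrm d\pi\quad\text{uniformly in }(t,x), \tag{2.5}$$
because the integrands are uniformly bounded and uniformly Lipschitz.

**Lemma 2.2.**

*a) (Compression) Let $\pi$ be a probability measure on $\mathcal H$ with finite second moment and $\Theta_\pi(t)\leqslant e^{C\min(t,\tau)}$. Put $\zeta(t)=2C\tau(1-e^{-t/\tau})$. Then the law of $(X,s-\zeta)$ belongs to $\Pi$ and has distance $O(C\sqrt\tau)$ from $\pi$.*

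*b) (Blurring) Let $\pi_j\to\pi\in\Pi$, where all $\pi_j$ are supported in one compact set of interior paths. Assume $\Theta_{\pi_j}(t)\leqslant e^{Ct}$ for $t\leqslant\tau_0$, with $C,\tau_0>0$ independent of $j$. Then every neighbourhood of $\pi$ contains an element of $\Pi$ that is the law of interior paths*
$$(X_t+t^2z,\ s_t-\zeta(t)).$$
*Here $(X,s)$ has law $\pi_j$ for some $j$, $z$ is an independent random vector in a small ball, and $\zeta$ is as in a).*

*Proof.* Part a) follows from $\zeta(t)\geqslant C\min(t,\tau)$ and $\|\dot\zeta\|_2^2\leqslant2C^2\tau$.

For b), fix a small $\tau\leqslant\tau_0$, and let $z$ have a smooth density with small support. Adding $t^2z$ convolves $\Theta_{\pi_j}(t)$ with the law of $t^2z$. This preserves the bound $e^{Ct}$ on $[0,\tau]$. On $[\tau,T]$ the kernel is smooth, so (2.5) gives the bound $1+o(1)\leqslant e^{C\tau}$ for large $j$. Now apply a). □

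## 3. A lower bound for the Fokker–Planck cost

This section shows that weak noise cannot lower the cost below that of the limit problem. The obstacle is that Itô's formula for $u(t,X_t)$ contains second derivatives of $u$, which the cost does not control. We remove them by the forward-backward decomposition of Lyons and Zheng [18].

We also keep a remainder term for Section 8. For $u\in U_{\rm ad}$, put $v=B[u]$ and $w=\partial_tu+\nabla u\,v$. Let $A=A[u]$ be the pointwise minimizer of $|w-Av|^2+|A|^2$ in the half-space $\operatorname{tr}(MA)\leqslant\operatorname{tr}(M\nabla u)$, and set $r=\operatorname{tr}(MA)+\operatorname{div}_xB$. Strong convexity and the multiplier rule give
$$|\mathrm Du|^2\geqslant\Lambda(t,x,u;w,r)+|\nabla u-A|^2,\qquad r\leqslant\operatorname{div}B[u], \tag{3.1}$$
$$A-(w-Av)\otimes v=\lambda M^\top\quad\text{with }\lambda\leqslant0. \tag{3.2}$$
We define $\mathcal D_\varepsilon(u):=\frac\gamma2\int_{\Omega_T}|\nabla u-A[u]|^2p\,\mathrm dt\,\mathrm dx$.

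**Theorem 3.1.** *Let $0\leqslant\varepsilon_k\to0$, and let $u_k$ be admissible controls with $\sup_kJ_{\varepsilon_k}(u_k)<\infty$. Then their PDFs are equi-integrable on $\Omega_T$. Moreover, there is $\pi\in\Pi$ such that, along a subsequence, $\mathbb P^{\varepsilon_k}_{u_k}\rightharpoonup\mathbb P_\pi$ and*
$$\mathcal J(\pi)\leqslant\liminf_{k\to\infty}\big(J_{\varepsilon_k}(u_k)-\mathcal D_{\varepsilon_k}(u_k)\big).$$

*Proof.* Step 1: We reduce to smooth controls. Reflection in time and mollification show that $U^\infty_{\rm ad}$ is dense in $U_{\rm ad}$ for the $H^1$-norm. For fixed $\varepsilon>0$, convergence of controls in $H^1$ implies convergence of the laws in total variation, by Girsanov's theorem. The PDFs then converge in $L^1$ and stay bounded, so $J_\varepsilon$ and $\mathcal D_\varepsilon$ converge. We may therefore assume that $u_k$ is smooth. We drop the index $k$.

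Let $X$ solve (1.1) with uniformly distributed $X_0$, and let $q$ be its smooth, positive PDF. Weighting the law of $X$ by $p_0(X_0)$ gives $\mathbb P^\varepsilon_u$. Thus $p/q$ lies between $\min p_0$ and $\max p_0$, and
$$\int_{\Omega_T}|\mathrm Du|^2q\,\mathrm dt\,\mathrm dx\leqslant C. \tag{3.3}$$

Step 2: Put $h_i=q^{-1}\sum_j\partial_{x_j}(a_{ij}q)$. Testing the FP equation with $\log q$ gives
$$\int_\Omega q(t)\log q(t)\,\mathrm dx+\varepsilon\int_0^t\!\!\int_\Omega q\,h\cdot\nabla\log q=-\int_0^t\!\!\int_\Omega q\operatorname{div}B[u]\leqslant C.$$
By ellipticity, $h\cdot\nabla\log q\geqslant C^{-1}|h|^2-C$. Hence the entropy is bounded, which proves the equi-integrability. Since the entropy is non-negative, we also obtain
$$\varepsilon\int_{\Omega_T}|h|^2q\,\mathrm dt\,\mathrm dx\leqslant C. \tag{3.4}$$

Step 3: Let $U_t=u(t,X_t)$ and $L=\sum a_{ij}\partial^2_{x_ix_j}$. The reversed process $X_{T-t}$ is a diffusion with generator $(-B[u]+2\varepsilon h)\cdot\nabla+\varepsilon L$, evaluated at time $T-t$; see [13]. Itô's formula in the two directions of time yields
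$$U_t-U_0=\int_0^t(w+\varepsilon Lu)\,\mathrm dt'+N_t,$$
$$U_0-U_t=\int_0^t(-w+2\varepsilon\nabla u\,h+\varepsilon Lu)\,\mathrm dt'+\bar N_T-\bar N_{T-t}.$$
The integrands are evaluated along $X$. The processes $N$ and $\bar N$ are martingales, with second moments $O(\varepsilon)$ by (3.3). Define
$$V_t:=U_0+\int_0^tw\,\mathrm dt',\qquad s_t:=\int_0^tr\,\mathrm dt'.$$
Subtracting the two identities eliminates $Lu$. By (3.3), (3.4) and Doob's inequality,
$$\mathbb E\sup_t|U_t-V_t|\leqslant C\sqrt\varepsilon. \tag{3.5}$$

Step 4: By the Feynman–Kac formula, the law of $X_t$ weighted by $\exp\int_0^t\operatorname{div}B[u]\,\mathrm dt'$ has a density $\tilde q$ that solves
$$\partial_t\tilde q+B[u]\cdot\nabla\tilde q=\varepsilon\sum\partial^2_{x_ix_j}(a_{ij}\tilde q),\qquad\tilde q(0)=1.$$
The maximum principle gives $\tilde q\leqslant e^{C\varepsilon}$, with $C$ independent of $u$. By (3.1),
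$$\mathbb E\big[e^{s_t}\varphi(X_t)\big]\leqslant e^{C\varepsilon}\int_\Omega\varphi\,\mathrm dx\qquad\text{for continuous }\varphi\geqslant0. \tag{3.6}$$

Step 5: The drift is bounded, and $\mathbb E\int_0^T(|\dot V|^2+|\dot s|^2)\,\mathrm dt\leqslant C$. Together with (3.5), this shows that $(X,U,V,s)$ is tight in the uniform topology. By Skorokhod's theorem, we may assume that a subsequence converges uniformly, almost surely. In the limit, $U=V$ takes values in $K$ and $\dot X=B(t,X,U)$.

The integral $\int_0^T\Lambda(t,X,U;\dot V,\dot s)\,\mathrm dt$ is lower semicontinuous under uniform convergence, because $\Lambda$ is convex and coercive in its last two arguments and has continuous coefficients. Fatou's lemma and (3.1) now give the asserted inequality for the limit law $\pi$ of $(X,s)$. By (2.3), $\pi$ has finite second moment. Fatou's lemma in (3.6) gives (2.4). □

## 4. Flows with a single initial velocity

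A generalized flow may assign many initial velocities to one point, whereas a feedback assigns only one. A fast initial acceleration would be too expensive. Instead, we arrange the velocities in thin layers that slide along each other. In this and the next section we assume $0\in\operatorname{int}K$, which is achieved by absorbing a constant control into $c$.

A *smooth family* is a smooth map $(X,s)(t,\xi,z)$ whose paths are interior and satisfy $X(0,\xi,z)=\xi$ and $s(0,\xi,z)=0$. The parameter $z$ is a random element of a finite product of circles and closed balls. The law of the family is taken with $\xi$ uniform in $\Omega$ and independent of $z$.

**Lemma 4.1.** *Let $(X,s)$ be a smooth family with law $\pi\in\Pi$. Let $X^*(t,\xi,z)$ be smooth for small $t$, with the same initial position and velocity as $X$. For small $\tau$,*
$$X^\tau=X^*+\chi(t/\tau)(X-X^*),\qquad s^\tau=\chi(t/\tau)\,s$$
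*is a smooth family. Its law $\pi^\tau$ tends to $\pi$ as $\tau\to0$, and $\Theta_{\pi^\tau}(t)\leqslant e^{C\min(t,2\tau)}$ with $C$ independent of $\tau$.*

*Proof.* Nothing changes for $t\geqslant2\tau$. The functions $(X-X^*)/t^2$ and $s/t$ are smooth. Hence, on $[0,2\tau]$, the velocity changes by $O(\tau)$, while $\ddot X$ and $\dot s$ change by $O(1)$. The new paths are thus interior and at distance $O(\sqrt\tau)$ from the old ones. For $t\leqslant2\tau$, the map $X^\tau(t,\cdot,z)$ is $O(t)$-close to the identity in $C^1$, and $s^\tau=O(t)$. This gives the bound on $\Theta_{\pi^\tau}$. □

**Definition 4.2.** For $m\geqslant0$, the class $\mathcal S_m$ consists of the $\pi\in\Pi$ that are laws of smooth families of the following kind. The parameters $\theta_1,\dots,\theta_m,z$ are independent, and each $\theta_k$ is uniform on $\mathbb T$. There are vectors $v_k$, open balls $D_k\subset\Omega$ of radius less than $1/4$, and smooth functions $w_0:\Omega\to\mathbb R^n$ and $\lambda_k:\Omega\times\mathbb T\to[0,1]$ such that:

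i) the initial velocity is $w_m$, where $w_k=(1-\lambda_k(\xi,\theta_k))\,w_{k-1}+\lambda_k(\xi,\theta_k)\,v_k$;

ii) $v_1\cdot e_1<\dots<v_m\cdot e_1$, and $w_0\cdot e_1<v_k\cdot e_1$ on $\overline{D_k}$;

iii) for $\xi$ outside a compact subset of $D_k$, we have $\lambda_k=0$ and the family does not depend on $\theta_k$.

In the class $\mathcal S_0$, the initial velocity is a smooth function of $\xi$ alone.

**Lemma 4.3.** *The union of the classes $\mathcal S_m$ is dense in $\Pi$.*

*Proof.* Step 1: Let $\pi\in\Pi$. We first move the controls into a compact subset of $\operatorname{int}K$. Let $\Xi$ be the flow of $c$ and $Y_t=\Xi_t^{-1}(X_t)$. Then $\dot Y=N(t,Y)U$ with a smooth invertible matrix $N$. There is $L>0$ such that
$$N(t,y)^{-1}N(r,y)K\subset(1+L(t-r))K\qquad\text{for }r\leqslant t.$$
For small $\delta>0$, put $r(t)=t-\delta(e^{Lt}-1)$ and
$$X'_t=\Xi_t(Y_{r(t)}),\qquad s'_t=s_{r(t)}+\log\frac{\det\nabla\Xi_t(Y_{r(t)})}{\det\nabla\Xi_{r(t)}(Y_{r(t)})}.$$
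This preserves (2.4), by a change of variables. The new control lies in $\dot r\,(1+L(t-r))K\subset(1-\delta L)K$. As $\delta\to0$, each path converges in $\mathcal E$. By dominated convergence, so does the law.

Next we replace $s_t$ by $\min(s_t,Ct)$, which also preserves (2.4). On $E=\{t:s_t>Ct\}$ we have $\int_E(\dot s-C)\geqslant0$, and hence $C^2|E|\leqslant\int_E\dot s^2$. Thus the change of $\dot s$ has squared norm at most $4\int_E\dot s^2$, which tends to zero as $C\to\infty$. We may therefore assume $s_t\leqslant Ct$.

Step 2: We reduce to finitely many translating clouds. Approximate $\pi$ by measures
$$\pi_j=\sum_{k=1}^m\mu_k\,\delta_{(\xi_k+Y^k,\,s^k)},\qquad Y^k_0=0,$$
whose paths are smooth, have controls in a fixed compact subset of $\operatorname{int}K$, and satisfy $s^k_t\leqslant Ct$. After a small perturbation and relabelling, the vectors $v_k=\dot Y^k_0$ have strictly increasing first components.

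Let $\eta$ be a smooth probability density supported in a ball of small radius $r_0$, independent of $j$. We take $r_0<1/8$ so small that translations by at most $2r_0$ leave these paths interior. Define
$$\rho=\sum_k\mu_k\,\eta(\cdot-\xi_k),\qquad\rho_k=\mu_k\,\eta(\cdot-\xi_k)/\rho.$$
By (2.5), $\rho\to1$ in $C^1$ as $j\to\infty$. Consider the law of $(\xi+Y^k,s^k)$, where $(\xi,k)$ has distribution $\rho_k(\xi)\,\mathrm d\xi$. It converges to the average of the translates of $\pi$ with weight $\eta$, which lies within distance $r_0$ of $\pi$. Its volume fraction is
$$\sum_ke^{s^k_t}\rho_k(x-Y^k_t).$$
This is at most $1+o(1)$, by (2.5). It is also at most $e^{C't}$ with $C'$ independent of $j$, because $\sum\rho_k=1$ and $\sum\|\nabla\rho_k\|_\infty$ is bounded. By Lemma 2.2 a), we may assume that $\pi\in\Pi$ itself has this form.

Step 3: We interpolate between the clouds. Let $D_k$ be the ball of radius $2r_0$ around $\xi_k$. Choose smooth fields $b_k(t,x)\in\operatorname{int}B(t,x,K)$ with $b_k=\dot Y^k_t$ on $\overline{D_k}+Y^k_t$.

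Choose a further smooth field $b_0(t,x)\in\operatorname{int}B(t,x,K)$ such that $w_0=b_0(0,\cdot)$ satisfies ii). This is possible near each $\xi$, since the $v_k$ with $\xi\in\overline{D_k}$ lie in the open set $\operatorname{int}B(0,\xi,K)$. A partition of unity then gives $b_0$. Let $s^0(t,\xi)$ be the logarithm of the Jacobian of its flow. We mix $\pi$ with the law of this flow, giving the latter a small constant weight $\rho_0>0$. After renaming the weights, $\sum_{k=0}^m\rho_k=1$.

Given $\lambda\in[0,1]^m$, define recursively
$$(\bar b_0,\bar s^0)=(b_0,s^0),\qquad(\bar b_k,\bar s^k)=(1-\lambda_k)(\bar b_{k-1},\bar s^{k-1})+\lambda_k(b_k,s^k).$$
To $(\xi,\lambda)$ we assign the integral curve of $\bar b_m$ starting at $\xi$, together with $\bar s^m$. These paths are interior and depend smoothly on $(\xi,\lambda)$.

Let $\omega:\mathbb T\to[0,1]$ be smooth, and let $f^0,f^1$ be smooth probability densities on $\mathbb T$ with $\omega=i$ on the support of $f^i$. Take $\varphi_k\in C_c^\infty(D_k;[0,1])$ equal to one on $\operatorname{supp}\rho_k$. We set $\lambda_k=\varphi_k(\xi)\,\omega(\vartheta_k)$, where, given $\xi$, the $\vartheta_k$ are independent with densities
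$$f_{k,\delta}(\xi,\cdot)=(1-\delta)\big(\alpha_kf^1+(1-\alpha_k)f^0\big)+\delta,\qquad\alpha_k=\frac{\rho_k(\xi)}{\rho_0+\dots+\rho_k(\xi)}.$$
Let $\pi_\delta$ be the resulting law. For $\delta=0$, the $k$-th path is selected with probability $\alpha_k\prod_{l>k}(1-\alpha_l)=\rho_k$, where $\alpha_0=1$. Thus $\pi_\delta\to\pi_0=\pi$ as $\delta\to0$.

For fixed $\vartheta$, the map $\xi\mapsto X_t$ is $O(t)$-close to the identity in $C^1$, and $s=O(t)$. The densities $f_{k,\delta}$ are bounded in $C^1$, uniformly in $\delta$. Hence $\Theta_{\pi_\delta}(t)\leqslant e^{Ct}$ for small $t$, uniformly in $\delta$, and Lemma 2.2 b) applies.

Finally, for $\delta>0$ the distribution function of $f_{k,\delta}(\xi,\cdot)$ is a smooth diffeomorphism of $\mathbb T$. Its inverse expresses $\vartheta_k$ as a smooth function of $\xi$ and an independent uniform variable $\theta_k$. Conditions i)–iii) hold, and blurring preserves them. □

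**Lemma 4.4.** *For $m\geqslant1$, the class $\mathcal S_m$ lies in the closure of $\mathcal S_{m-1}$. Consequently, $\mathcal S_0$ is dense in $\Pi$.*

*Proof.* Let $\pi\in\mathcal S_m$ and $\theta'=(\theta_2,\dots,\theta_m)$. By ii), there is a smooth field $d$ on $\Omega$ with $d\cdot e_1>0$ and $d=v_1-w_0$ on $\overline{D_1}$. The initial velocity has the form
$$w_m=\bar w(\xi,\theta')+g(\xi,\theta_1,\theta')\,d(\xi),\qquad g=\lambda_1\prod_{k\geqslant2}(1-\lambda_k).$$
Let $\Psi_r$ be the flow of $d$, and set
$$X^*_t=y+t\,\bar w(y,\theta'),\qquad y=\Psi_{tg(\xi,\theta_1,\theta')}(\xi).$$
This map has initial velocity $w_m$ and satisfies iii) for small $t$. By Lemmas 4.1 and 2.2 a), we may assume that $X=X^*$ and $s\leqslant0$ near $t=0$.

The ball $D_1$ lies in a slab $\{|\xi_1-\bar\xi_1|<1/4\}$. Within this slab, the integral curve of $d$ through $\xi$ meets $\{\xi_1=\bar\xi_1\}$ exactly once. Let $\psi(\xi)\in\mathbb T$ be the second coordinate of the intersection point. Then $\psi$ is smooth, $\nabla\psi\neq0$ and $d\cdot\nabla\psi=0$.

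For $j\in\mathbb N$, substitute $\theta_1=j\psi(\xi)$ on $D_1$. By iii), this defines a smooth family with the parameters $\theta',z$. It satisfies i)–iii), with $w_1$ in the role of $w_0$. Its paths lie in the compact set of paths of the original family. Its law $\pi_j$ tends to $\pi$ by the Riemann–Lebesgue lemma.

It remains to bound the volume fraction near $t=0$. With $r(\xi)=t\,g(\xi,j\psi(\xi),\theta')$, the identity $d\circ\Psi_r=(\nabla\Psi_r)\,d$ gives
$$\nabla y=(\nabla\Psi_r)(I+d\otimes\nabla r).$$
Since $d\cdot\nabla\psi=0$, the terms containing $j$ drop out of the determinant:
$$\det\nabla y=\det(\nabla\Psi_r)\,(1+t\,d\cdot\nabla_\xi g)=1+O(t).$$
Thus, for small $t$ and fixed parameters, $X_t$ is a diffeomorphism with Jacobian $1+O(t)$, uniformly in $j$. Lemma 2.2 b) now yields elements of $\mathcal S_{m-1}$ arbitrarily close to $\pi$. □

## 5. Merging of phases

In this section, interpenetrating streams are replaced by one flow of diffeomorphisms with almost the same accelerations.

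A *phase* $(Z,\rho,s)$ consists of an isotopy $Z$, a smooth weight $\rho\geqslant0$ on $\Omega$, and a smooth function $s(t,\xi)$ with $s(0,\cdot)=0$. Its law is the image of $\rho\,\mathrm d\xi$ under $\xi\mapsto(Z(\cdot,\xi),s(\cdot,\xi))$. Its volume fraction is given by
$$\Theta(t,Z_t(\xi))=\rho(\xi)\,e^{s(t,\xi)}/\det\nabla Z_t(\xi).$$
A *$\delta$-modification* of a measure on $\mathcal E$ is obtained by removing mass at most $\delta$ and transporting the rest, in such a way that $s$ is unchanged and $X$ changes by at most $\delta$ in $C^2([0,T])$.

**Lemma 5.1.** *(Merging) Let two phases have laws $\pi_1,\pi_2$ and volume fractions $\Theta_1,\Theta_2$. For every $\delta>0$, there is a phase whose law is a $\delta$-modification of $\pi_1+\pi_2$ and whose volume fraction is at most $\Theta_1+\Theta_2+\delta$.*

*Proof.* It suffices to obtain errors $O(\delta)$, with constants depending only on the two phases.

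Step 1: Compose all trajectories with the inverse of the second isotopy, leaving $s$ unchanged. All volume fractions are then pulled back and multiplied by the same smooth positive factor, and $C^2$-distances change by bounded factors. So we may assume that the second phase is at rest. Denote the first by $(Z,\rho_1,s^1)$.

By Sard's theorem, the map $(t,\xi)\mapsto\dot Z$, extended slightly in time, has an arbitrarily small regular value $v$. Replace $Z_t$ by $Z_t-tv$. The zeros of $\dot Z$ now lie on a one-dimensional manifold. Since $n\geqslant2$, the labels $\xi$ whose velocity vanishes at some time form a compact null set. After cutting off $\rho_1$ near this set, we have $\dot Z\neq0$ on $[0,T]\times\operatorname{supp}\rho_1$.

Step 2: We construct moving charts in which the resting phase travels along coordinate lines. Fix $\xi_0\in\operatorname{supp}\rho_1$, and put
$$Y(t)=Z_t(\xi_0),\qquad F(t)=\nabla Z_t(\xi_0),\qquad\kappa=|F^{-1}\dot Y|>0.$$
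Choose a smooth path $Q(t)\in SO(n)$ with $Qe_1=F^{-1}\dot Y/\kappa$. Extending these functions slightly in time, define
$$\Gamma(r,y_2,\dots,y_n)=Y(r)+\sum_{i\geqslant2}y_i\,F(r)Q(r)e_i,\qquad H_t(y)=\Gamma\Big(t+\frac{y_1}{\kappa(t)},y_2,\dots,y_n\Big).$$
Then $H_t(0)=Y(t)$ and $\nabla H_t(0)=F(t)Q(t)$. Moreover,
$$\partial_tH_t(y)\ \text{ is parallel to }\ \partial_{y_1}H_t(y). \tag{5.1}$$

We have $Z_t^{-1}(H_t(y))=\xi_0+Q(t)y+O(|y|^2)$. Hence, for all small $R$ and all $t$, the map $H_t$ embeds the closed ball $D=\{|y|\leqslant(1-\delta)R\}$ into $Z_t(\{|\xi-\xi_0|<R\})$. Give the particle with label $\xi_0+y$ the new trajectory $H_t(y)$. For small $R$, this changes its trajectory by at most $\delta$ in $C^2$. The resulting volume fraction in $H_t(D)$ is at most $\Theta_1+\delta$.

By Vitali's theorem, finitely many disjoint balls $\{|\xi-\xi_0|\leqslant R\}$ of this kind cover $\operatorname{supp}\rho_1$ up to measure $\delta$. The corresponding sets $H_t(D)$ are disjoint at every time. Removing mass $O(\delta)$, we give the first phase a smooth weight with compact support in the interior of each $D$.

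Step 3: We separate the phases into lanes within each $H_t(D)$. Let $\alpha_1(t,y)$ and $\alpha_2(t,y)$ be the two volume fractions at $H_t(y)$. Choose $\varphi\in C_c^\infty(\operatorname{int}D;[0,1])$ equal to one on the support of the first weight, and set
$$\phi=\frac{\alpha_1+\delta\varphi}{\alpha_1+\alpha_2+2\delta},$$
extended by zero outside $D$. Then $\max\phi<1$, and $\phi$ is bounded away from zero on $\{\varphi>1/2\}$. Furthermore,
$$\alpha_1\leqslant\phi\,(\alpha_1+\alpha_2+2\delta),\qquad\alpha_2\leqslant(1-\phi)(\alpha_1+\alpha_2+2\delta). \tag{5.2}$$

Write $y=(y',y_n)$, let $h>0$ be small, and put $\phi_k=\phi(t,y',kh)$ for $k\in\mathbb Z$. A particle located at $H_t(y)$, with $kh<y_n<(k+1)h$, is moved to $H_t(y',\hat y_n)$, where
$$\hat y_n=\begin{cases}kh+\phi_k\,(y_n-kh)&\text{for the first phase},\\ y_n+\phi_k\,((k+1)h-y_n)&\text{for the second phase}.\end{cases} \tag{5.3}$$
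For the first phase, we use the open set of labels $\{\varphi>1/2,\ y_n\notin h\mathbb Z\}$ in each $D$. For the second phase, we use all points of $\Omega$ except those of the form $H_t(y)$ with $t\in[0,T]$, $y\in D$ and $y_n\in h\mathbb Z$. The excluded set is compact. It is also null, since it lies in the images of finitely many hyperplanes under the maps $\Gamma$. For small $h$, the second map in (5.3) is the identity near $\partial D$, and we extend it by the identity.

The two maps in (5.3) are injective, with Jacobians $\phi_k$ and $1-\phi_k$. Within each slab, their images lie on opposite sides of $\hat y_n=kh+\phi_kh$. By (5.2), the new volume fraction is at most $\Theta_1+\Theta_2+O(\delta)+O(h)$.

For a particle of the first phase, $y$ is constant. For a particle of the second phase, (5.1) shows that $y(t)=H_t^{-1}(x)$ moves parallel to $e_1$. Thus $y_n$ is constant during each passage through $H_t(D)$. In both cases, the factor multiplying $\phi_k$ in (5.3) is constant in time and at most $h$. Therefore all trajectories change by $O(h)$ in $C^2$. The constants here may depend on the charts and on $\delta$, and we choose $h$ last.

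Step 4: Let $\mathcal O$ be the disjoint union of the sets of labels. We have obtained a smooth family of injective local diffeomorphisms $\hat H_t:\mathcal O\to\Omega$. Removing arbitrarily little mass, we give the weights compact support in $\mathcal O$. Let $\hat\varphi\in C_c^\infty(\mathcal O)$ equal one near this support.

The field $(\hat\varphi\,\partial_t\hat H_t)\circ\hat H_t^{-1}$, extended by zero, is smooth. Its flow $\hat Z$ satisfies $\hat Z_t\circ\hat H_0=\hat H_t$ near the support of the weights. The required phase consists of $\hat Z$, the image of the weights under $\hat H_0$, and $(\hat\varphi s)\circ\hat H_0^{-1}$ extended by zero. □

A *porous flow* $(X,s)$ is a phase with weight one and interior paths such that $e^s\leqslant\det\nabla X$. Its law belongs to $\Pi$.

**Theorem 5.2.** *The laws of porous flows are dense in $\Pi$.*

*Proof.* By Lemma 4.4, it suffices to approximate $\pi\in\mathcal S_0$. Apply Lemma 4.1 with $X^*=\Phi_t(\xi):=\xi+tw_0(\xi)$. The paths of $\pi^\tau$ equal $(\Phi_t(\xi),0)$ on $[0,\tau]$. For some $C>0$ independent of $\tau$,
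$$\Theta_{\pi^\tau}\leqslant e^{2C\tau},\qquad|\log\det\nabla\Phi_t|\leqslant Ct\quad\text{for }t\leqslant2\tau.$$
We fix $\tau$ and approximate $\pi^\tau$ by phases with weight one, interior paths and
$$\Theta(t)\leqslant e^{20C\min(t,\tau)}. \tag{5.4}$$
Lemma 2.2 a) and the limit $\tau\to0$ then complete the proof. Below, $\delta\to0$, and the constants in $O(\delta)$ may depend on $\tau$.

Step 1: Approximate $\pi^\tau$ by a convex combination of Dirac masses at its paths. Then average over small translations with a smooth density. The result is a finite sum of phases, each moving by translation, and (2.5) controls its volume fraction. Repeated use of Lemma 5.1 gives one phase $(Z,\rho,s)$ with
$$1-\delta\leqslant\int_\Omega\rho\,\mathrm d\xi\leqslant1,\qquad\rho=\Theta(0)\leqslant1+\delta,\qquad\Theta\leqslant e^{2C\tau}+\delta.$$
Its normalized law tends to $\pi^\tau$ as $\delta\to0$. Each trajectory from $\operatorname{supp}\rho$ is $\delta$-close in $C^2$ to a path of $\pi^\tau$ with the same $s$.

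In particular, on $[0,\tau]\times\operatorname{supp}\rho$ we have $s=0$, and $Z-\Phi$ is $O(\delta)$ together with two time derivatives. Multiplying $s$ by $\chi(2t/\tau)$, we also have $s=0$ on $[0,\tau/2]\times\Omega$.

Step 2: Put $r(t)=t\chi(2t/\tau)$. For $t\leqslant\tau$, replace $Z_t$ by
$$\Phi_t\circ\Phi_{r(t)}^{-1}\circ Z_{r(t)}.$$
The new isotopy equals $\Phi_t$ for $t\leqslant\tau/2$. Its trajectories from $\operatorname{supp}\rho$ have changed by $O(\delta)$ in $C^2$, so they are interior. Its volume fraction is at most $e^{4C\tau}+O(\delta)$.

Let $B[u]$ be the generating field of this isotopy. Replace $u$ by $\varphi(u)u$, where $\varphi\in C_c^\infty(\operatorname{int}K;[0,1])$ equals one on a sufficiently large compact set. This leaves the trajectories from $\operatorname{supp}\rho$ unchanged, and also all trajectories up to time $\tau/2$. Now every trajectory is interior. We still denote the isotopy by $Z$.

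Let $\hat\rho$ be the normalization of $\rho+\delta'$, where $\delta'>0$ is chosen sufficiently small after $Z$ and $s$. The law of $(Z,\hat\rho,s)$ still tends to $\pi^\tau$. For small $\delta$, its volume fraction is at most $e^{5C\tau}$. Moreover, $0<\hat\rho\leqslant1+O(\delta)$, and hence $\|\hat\rho-1\|_1=O(\delta)$.

Step 3: We restore the weight one. The optimal transport from the uniform measure to the smooth positive density $\hat\rho$ is a diffeomorphism $S=\mathrm{id}+\nabla f$, with $f$ smooth and periodic and $I+\nabla^2f>0$; see [10]. Its cost $\|\nabla f\|_2^2$ tends to zero.

The bound $\nabla^2f\geqslant-I$ gives $f(x+\nabla f(x))\geqslant f(x)+\frac12|\nabla f(x)|^2$, and so
$$\|\nabla f\|_\infty^2\leqslant2\operatorname{osc}f\leqslant2\sqrt n\,\|\nabla f\|_\infty.$$
Thus the functions $f$ are uniformly Lipschitz. It follows that $\operatorname{osc}f\to0$, and then $\|\nabla f\|_\infty\to0$.

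Set $S_t=\mathrm{id}+\chi(4t/\tau)\nabla f$. As in [19], the concavity of $\log\det$ gives
$$\det\nabla S_t\geqslant\min(1,\det\nabla S)\geqslant1-O(\delta).$$
Consider the phase with weight one and paths $(Z_t(S_t(\xi)),\,s(t,S(\xi)))$. These trajectories differ from $Z_t(S(\xi))$ only for $t\leqslant\tau/2$, where $Z=\Phi$. The difference is therefore $O(\|\nabla f\|_\infty)$ in $C^2$. Hence the paths are interior and the law tends to $\pi^\tau$. The volume fraction is at most $e^{Ct}$ on $[0,\tau/4]$ and at most $e^{5C\tau}$ afterwards. This implies (5.4). □

## 6. Construction of feedback controls

A porous flow is generated by a feedback, but the gradient of this feedback need not be the minimizer in (2.1). We correct the gradient by rank-one lamination, a classical device of the calculus of variations [11]. The feature specific to our problem is that a thin layer has a negligible averaged cost, provided that it opens while it is sheared.

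Let $X$ be an isotopy with interior paths, and let $G(t,\xi)$ be a smooth invertible matrix field. Define $A_G$ by $\dot GG^{-1}=MA_G+\nabla_xB$, with coefficients evaluated at $(t,X,U)$, and put
$$\mathcal I(X,G):=\int_\Omega p_0\Big[\int_0^T\Big(\mathcal R(t,X,U)+\frac\gamma2\big(|\dot U-A_G\dot X|^2+|A_G|^2\big)\Big)\mathrm dt+\mathcal T(X_T)\Big]\mathrm d\xi.$$
If $B[u]$ generates $X$, then $u\in U^\infty_{\rm ad}$ and
$$\mathcal I(X,\nabla X)=J_0(u). \tag{6.1}$$
We call $I+b(t,\xi)\otimes N$ an *elementary factor* if $N\in\mathbb Z^n\setminus\{0\}$, $b$ is smooth and, for some $C$,
$$b(0,\cdot)=0,\qquad-1<b\cdot N\leqslant0,\qquad|\dot b|^2\leqslant C\,|b\cdot N|. \tag{6.2}$$

**Lemma 6.1.** *Let $X$ be an isotopy with interior paths, and let $E_1,\dots,E_L$ be elementary factors. Then there are isotopies $X^j$ with interior paths such that $X^j\to X$ uniformly and*
$$\mathcal I(X^j,\nabla X^j)\to\mathcal I(X,\nabla X\,E_1\cdots E_L).$$

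*Proof.* By induction, it suffices to remove the first factor. Write $E_1=I+b\otimes N$, $E_l=I+b_l\otimes N_l$ and $F=\nabla X$.

Choose a smooth $g:\mathbb T\to\mathbb R$ with $-C/\delta\leqslant g'\leqslant1$ and $g'=1$ outside an arc of length $\delta$. Choose a smooth $\varphi:\mathbb T\to[0,1]$ that vanishes on this arc and equals one outside an arc of length $2\delta$. Define
$$\Psi^j_t(\xi)=\xi+\tfrac1j\,g(jN\cdot\xi)\,b(t,\xi),\qquad E^j_l=I+\varphi(jN\cdot\xi)\,b_l\otimes N_l\quad(l\geqslant2).$$
The $E^j_l$ are elementary factors. We have $\nabla\Psi^j=I+g'\,b\otimes N+O(1/j)$, and this expansion may be differentiated in time. Since $1+g'\,b\cdot N\geqslant1+b\cdot N>0$, the family $\Psi^j$ is an isotopy for large $j$.

The trajectories of $X^j_t=X_t\circ\Psi^j_t$ differ from those of $X$ by $O(1/j)$ in $C^2$, so they are interior. By periodic averaging, $\mathcal I(X^j,\nabla X^jE^j_2\cdots E^j_L)$ converges, as $j\to\infty$, to
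$$\int_{\mathbb T}\mathcal I(X,G_\vartheta)\,\mathrm d\vartheta,\qquad G_\vartheta=F\,\big(I+g'(\vartheta)\,b\otimes N\big)\prod_{l=2}^L\big(I+\varphi(\vartheta)\,b_l\otimes N_l\big). \tag{6.3}$$

Outside the arc of length $2\delta$, we have $G_\vartheta=FE_1\cdots E_L$. Where $g'\geqslant0$, the cost is bounded independently of $\delta$. Where $g'<0$, we have $\varphi=0$ and
$$\dot G_\vartheta G_\vartheta^{-1}=\dot FF^{-1}+F\,\frac{g'\,\dot b\otimes N}{1+|g'|\,|b\cdot N|}\,F^{-1}.$$
By (6.2), the integral (6.3) therefore differs from $\mathcal I(X,FE_1\cdots E_L)$ by at most
$$C\delta+C\int_{\Omega_T}\frac{\delta\,|b\cdot N|}{(\delta+|b\cdot N|)^2}\,\mathrm dt\,\mathrm d\xi.$$
The integrand is bounded by $1/4$ and tends to zero pointwise as $\delta\to0$. A diagonal argument completes the induction step. □

**Theorem 6.2.** *Let $(X,s)$ be a porous flow with law $\pi$. Then there are $u_j\in U^\infty_{\rm ad}$ whose flows converge uniformly to $X$ and which satisfy $J_0(u_j)\to\mathcal J(\pi)$.*

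*Proof.* Let $A(t,\xi)$ be the minimizer in (2.1) along the paths. Solve $\dot G=(MA+\nabla_xB)G$ with $G(0)=I$. Then $\mathcal I(X,G)=\mathcal J(\pi)$ and $\det G=e^s$. Hence $E=(\nabla X)^{-1}G$ satisfies $E(0)=I$ and $0<\det E\leqslant1$. Put
$$E^\tau(t)=e^{-\tau t^2}E\big(t\chi(t/\tau)\big).$$
As $\tau\to0$, we have $E^\tau\to E$ uniformly, and $\dot E^\tau\to\dot E$ boundedly for $t>0$. Thus $\mathcal I(X,\nabla X\,E^\tau)\to\mathcal J(\pi)$. By Lemma 6.1 and (6.1), it remains to write $E^\tau$ as a product of elementary factors.

Write $E^\tau=e^{-\beta}Q$ with $\det Q=1$. Then $\beta\geqslant\tau t^2$. On $[0,\tau]$ we have $\beta=\tau t^2$ and $Q=I$.

We first factor $Q$ into shears, as in [23]. The matrices $e_i\otimes e_l$ with $i\neq l$, together with $(e_i+e_n)\otimes(e_i-e_n)$ for $i<n$, form a basis of the traceless matrices. Each has the form $y\otimes N$ with $N\in\mathbb Z^n$ and $y\cdot N=0$. By the inverse function theorem, ordered products of the corresponding shears $I+\lambda\,y\otimes N$ give smooth coordinates on $SL(n)$ near $I$. For large $m$, all factors in
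$$Q(t)=\prod_{k=1}^mQ\big(\tfrac{k-1}mt\big)^{-1}Q\big(\tfrac kmt\big)$$
lie in this chart. Hence $Q$ is a product of finitely many shears, say $L$, whose coefficients $\lambda(t,\xi)$ are smooth and vanish for $t\leqslant\tau$.

Put $\kappa=e^{-\beta/L}$. For each shear, complete $N$ to an orthogonal basis $N,N_2,\dots,N_n$ of integer vectors. Then
$$\kappa\,(I+\lambda\,y\otimes N)=\Big(I+\Big(\kappa\lambda y+\frac{\kappa-1}{|N|^2}N\Big)\otimes N\Big)\prod_{i=2}^n\Big(I+\frac{\kappa-1}{|N_i|^2}\,N_i\otimes N_i\Big).$$
For every factor on the right, the scalar product in (6.2) equals $\kappa-1$. For $t\geqslant\tau$, the quantity $1-\kappa$ is bounded away from zero. For $t\leqslant\tau$, we have $\lambda=0$, so $|\dot b|^2\leqslant Ct^2\leqslant C'(1-\kappa)$. All these factors are therefore elementary. □

## 7. The small-noise limit

We can now prove the main result. Its first two parts state that the control problems Γ-converge, with compactness, for the weak convergence of the laws of the controlled processes.

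**Theorem 7.1.** *Let $\Omega=\mathbb T^n$ with $n\geqslant2$, let $M$ be invertible, and let the other general assumptions of Section 1 hold.*

*a) If $0\leqslant\varepsilon_k\to0$ and $J_{\varepsilon_k}(u_k)$ is bounded, then there is $\pi\in\Pi$ such that, along a subsequence,*
$$\mathbb P^{\varepsilon_k}_{u_k}\rightharpoonup\mathbb P_\pi\qquad\text{and}\qquad\mathcal J(\pi)\leqslant\liminf_{k\to\infty}J_{\varepsilon_k}(u_k).$$

*b) For every $\pi\in\Pi$ and every sequence $0\leqslant\varepsilon_k\to0$, there are $u_k\in U^\infty_{\rm ad}$ with*
$$\mathbb P^{\varepsilon_k}_{u_k}\rightharpoonup\mathbb P_\pi\qquad\text{and}\qquad J_{\varepsilon_k}(u_k)\to\mathcal J(\pi).$$

*c) The functional $\mathcal J$ attains its minimum on $\Pi$, and*
$$\lim_{\varepsilon\to0}\ \inf_{U_{\rm ad}}J_\varepsilon=\inf_{U^\infty_{\rm ad}}J_0=\min_\Pi\mathcal J.$$
*If $J_{\varepsilon_k}(u_k)-\inf J_{\varepsilon_k}\to0$, then the measure $\pi$ in a) is a minimizer, and $\mathcal D_{\varepsilon_k}(u_k)\to0$.*

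*Proof.* Part a) is contained in Theorem 3.1.

Theorems 5.2 and 6.2 give b) for $\varepsilon_k=0$. For a fixed smooth control, Grönwall's inequality shows that the solution of (1.1) converges to the deterministic flow as $\varepsilon\to0$, uniformly in time and in probability. Hence its law and its cost converge. A diagonal argument gives b) in general.

By b), both $\inf J_0$ and $\limsup_{\varepsilon\to0}\inf J_\varepsilon$ are at most $\inf_\Pi\mathcal J$. Theorem 3.1, applied to any subsequence of almost optimal controls, gives the reverse inequalities. It also shows that its measure $\pi$ is a minimizer and that the remainder $\mathcal D_{\varepsilon_k}(u_k)$ tends to zero. □

Since the limit problem is linear, global optimality can be certified by duality. For a continuous function $P\geqslant0$ on $[0,T]\times\Omega$, define
$$\mathcal A_P(X,s):=\mathcal A(X,s)+\int_0^TP(t,X_t)\,e^{s_t}\,\mathrm dt,\qquad V_P(\xi):=\inf\{\mathcal A_P(X,s):(X,s)\in\mathcal H,\ X_0=\xi\}.$$
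Thus $V_P(\xi)$ is the value of an open-loop problem for a single trajectory that pays the price $P$ for its volume.

**Corollary 7.2.** *Under the assumptions of Theorem 7.1,*
$$\lim_{\varepsilon\to0}\ \inf_{U_{\rm ad}}J_\varepsilon=\sup_{P\geqslant0}\Big(\int_\Omega V_P\,\mathrm d\xi-\int_{\Omega_T}P\,\mathrm dt\,\mathrm dx\Big).$$

*Proof.* By (2.4), the supremum is at most $\min_\Pi\mathcal J$. For the converse, fix $\ell<\min_\Pi\mathcal J$.

Let $\mathcal P$ be the set of probability measures on $\mathcal H$ with finite second moment and uniform $X_0$. In this proof, it carries the topology of weak convergence on $C^1\times C^0$. Put
$$L(\pi,P)=\int\mathcal A_P\,\mathrm d\pi-\int_{\Omega_T}P\,\mathrm dt\,\mathrm dx.$$
The sets $\{L(\cdot,P)\leqslant\ell\}$ are compact, by (2.3) and lower semicontinuity.

These sets have no common element. Indeed, scaling $P$ shows that a common element satisfies (2.4) for almost every $t$, and hence for all $t$ by Fatou's lemma. The choice $P=0$ then contradicts $\ell<\min_\Pi\mathcal J$. Thus there are $P_1,\dots,P_m$ with $\max_iL(\pi,P_i)>\ell$ for all $\pi\in\mathcal P$.

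Let $\mathcal P_b\subset\mathcal P$ be the convex set of measures under which $s$ is bounded above. On $\mathcal P_b$, the map $(L(\cdot,P_i))_i$ is finite and affine. Separating its image from $]-\infty,\ell]^m$ gives a convex combination $P$ of the $P_i$ with $L(\cdot,P)\geqslant\ell$ on $\mathcal P_b$.

Finally, parametrize the paths by $(\xi,U,s)$, on which $\mathcal A_P$ depends continuously. Take a dense sequence of pairs $(U,s)$. Choosing for each $\xi$ the best of the first $j$ pairs defines an element of $\mathcal P_b$. As $j\to\infty$, its $\mathcal A_P$-cost decreases to $\int V_P\,\mathrm d\xi$. Hence $\int V_P-\int P\geqslant\ell$. □

## 8. Uniform positivity of optimal densities

The analysis of the averaged cost in [15] rests on a positive lower bound for the PDF, which is assumption (8.2) there. In our setting such a bound holds for each $\varepsilon>0$. We show that, for $B[u]=u$, it can hold uniformly along optimal controls only in a degenerate situation. The proof uses a kinetic formulation, in the spirit of the rigidity argument of [14].

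**Theorem 8.1.** *In addition to the general assumptions, let $M=I$ and $c=0$. Let $0<\varepsilon_k\to0$ and $J_{\varepsilon_k}(u_k)-\inf J_{\varepsilon_k}\to0$. Suppose that the PDFs satisfy $p_k\geqslant\delta_0$ on $\Omega_T$, with $\delta_0>0$ independent of $k$.*

*Then there is a unit vector $e$ such that a subsequence of $u_k$ converges weakly in $H^1(\Omega_T)^n$ to a field with values in the ray $[0,\infty[\,e$. Moreover, $\mathcal J$ has a minimizer under which all velocities lie in this ray.*

*Proof.* The lower bound on $p_k$ makes $u_k$ bounded in $H^1$. A subsequence therefore converges to some $u$, weakly in $H^1$ and almost everywhere. By Theorem 7.1 c), $\nabla u_k-A[u_k]\to0$ in $L^2(\Omega_T)$. For $y\in\mathbb R^n$, equation (3.2) gives
$$y\cdot(\nabla u_k-\partial_tu_k\otimes u_k)\,y\leqslant C|y|^2\,|\nabla u_k-A[u_k]|.$$
In the limit, the function $g=u\cdot y$ satisfies $y\cdot\nabla g-g\,\partial_tg\leqslant0$. For every $\kappa\in\mathbb R$, this reads
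$$(y\cdot\nabla-\kappa\,\partial_t)\,g\leqslant(g-\kappa)\,\partial_tg.$$
Multiply by $\eta(g-\kappa)$, where $\eta$ is a smooth probability density on $]0,\delta[$. The right-hand side becomes the time derivative of a function bounded by $\delta$. Letting $\delta\to0$, we obtain
$$(y\cdot\nabla-\kappa\,\partial_t)\,\mathbf 1_{\{u\cdot y>\kappa\}}\leqslant0\qquad\text{in }\mathcal D'(\,]0,T[\,\times\mathbb R^n). \tag{8.1}$$

Let $(t,x)$ and $(t',x')$ be Lebesgue points of the periodic extension of $u$. Choose $y=x'-x$ and $\kappa=t-t'$. By (8.1), the average of the indicator over a small ball around $(t,x)$ is at least its average over the equal ball around $(t',x')$. Therefore
$$u(t',x')\cdot y>\kappa\quad\Longrightarrow\quad u(t,x)\cdot y\geqslant\kappa.$$
We may add any integer vector to $x'$. Thus we can let $|y|\to\infty$ with $y/|y|$ tending to any given unit vector $\nu$. It follows that $u(t',x')\cdot\nu>0$ implies $u(t,x)\cdot\nu\geqslant0$. If $u(t',x')\neq0$, then $u(t,x)$ is a non-negative multiple of it. Hence $u$ takes values in one ray.

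The PDFs $p_k$ are equi-integrable by Theorem 3.1. Therefore
$$\int_{\Omega_T}\operatorname{dist}\big(u_k,[0,\infty[\,e\big)\,p_k\,\mathrm dt\,\mathrm dx\to0.$$
Under the minimizer given by Theorem 7.1 c), all increments of the lifted trajectories thus lie in the ray. □

**Example 8.2.** Let $M=I$, $c=0$, $\mathcal T=0$ and
$$\mathcal R(t,x,u)=\tfrac12|u-f(x_2)e_1|^2,$$
where $f$ is smooth and non-constant with $fe_1\in K$. The paths $X_t=\xi+tf(\xi_2)e_1$ with $s=0$ define an element of $\Pi$ with zero cost. By Theorem 7.1, $\inf J_\varepsilon\to0$, however large $\gamma$ is.

On the other hand, $J_0(u)>0$ for every smooth $u$, so the noiseless problem has no smooth solution. Furthermore, $\operatorname{ess\,inf}_{\Omega_T}p_k\to0$ along every almost optimal sequence with $\varepsilon_k\to0$. Otherwise a subsequence would satisfy both $\mathrm Du_k\to0$ and $u_k\to fe_1$ in $L^2$, which is impossible.

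## 9. Conclusion

The small-noise limit of FP ensemble control problems with averaged attention cost was determined for smooth, fully actuated models on the torus of dimension at least two. The limit is a linear program for measures on paths, it is the exact relaxation of the noiseless problem, and its value has a dual representation by open-loop problems. In this limit the averaged cost penalizes changes of control and of volume along trajectories, but it does not enforce spatial regularity of the feedback. Reflecting boundaries, underactuated models and rates of convergence were not treated.
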